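# Repairing the Scalar-Gain Discrete Distributed Observer by Time-Delay: How Many Delays, and How Long?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct discrete-time copy of the continuous-time distributed observer can be unstable for every value of its scalar gain. We ask whether delaying its coupling signal repairs it, and at what cost. We consider leaders of order $q$ with no eigenvalue outside the unit circle, static connected graphs, and constant real gains and delays common to all followers. One delay always suffices, and on every undirected graph the worst-case delay is exactly $2^{q-1}-1$. For designs with $h\le q$ delays that must work on all undirected graphs with normalized weights, the worst-case length of the delay line is exponential in $q/h$, up to logarithmic factors in $h$ in the exponent. For fixed $h$, a length exponential in $q$ is necessary even if the gains are tuned to one known graph.

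## I. Introduction

A distributed observer supplies each follower of a multi-agent system with an estimate of the leader's state, using only the estimates of its neighbors. It was introduced for continuous-time cooperative output regulation in [2], where a large scalar gain $\mu$ always works.

Yan and Huang [1], who studied discrete-time followers with input delays, noticed that the discrete counterpart of this observer can fail. For the leader matrix $S_0=\mathrm{diag}(1,-1)$, the first eigenvalue requires $\mu>0$ and the second requires $\mu<0$. They therefore replaced $\mu$ by the matrix gain $\mu S_0$. Their observer was later made adaptive [3], and related designs treat switching networks [4] and distributed measurements [5].

The control laws admitted in [1] may use delayed controller states, but neither observer there does so. With a delay of one step, both eigenvalues of $\mathrm{diag}(1,-1)$ require $\mu>0$, and the conflict disappears. This suggests our question: can delays always replace the matrix gain, and if so, how many are needed and how long must they be?

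That delay can stabilize is well known. It stabilizes an oscillator [6] and can induce consensus [7]. Static feedback with several delays was studied for chains of integrators and oscillators in [8], [9], including conditions on the number of delays. Filters and memory have also been used to relax consensusability conditions [10] and to accelerate consensus [11]. To our knowledge, the worst-case relation between the order of the leader, the number of delays and their length has not been studied.

Call each delayed term a *tap*, and call one plus the longest delay the *length*. For leaders of order $q\ge2$ with spectrum in the closed unit disc, and for $1\le h\le q$, we prove the following.

1. One tap suffices on every connected digraph. On each connected undirected graph, the worst-case length is exactly $2^{q-1}$. The example of [1] is extremal for $q=2$.
2. Suppose that one design with at most $h$ taps must serve all connected undirected graphs with normalized weights, as the observer of [1] does. Then the worst-case length $D_h(q)$ satisfies
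$$\exp\Big(\frac{c\,q}{h\log 2h}\Big)\le D_h(q)\le\exp\Big(\frac{3q\log 3h}{h}\Big)\tag{1}$$
with an absolute constant $c>0$. For leaders with all eigenvalues on the unit circle, the worst-case convergence time obeys bounds of the same form, up to factors polynomial in $h$, even if arbitrarily long delays are allowed.
3. Some leaders require length at least $(87q)^{-1/3}2^{(q-1)/(768h^2)}$ on every connected digraph, whatever the gains.

The upper bounds use the classical pigeonhole arguments of Dirichlet and Siegel. The main work lies in the lower bounds. The one in (1) rests on a sampling lemma: $O(h\log 2h\,\log 2D)$ points suffice to detect a negative value of every nonzero $h$-term cosine polynomial with frequencies in $\{1,\dots,D\}$.

Section II states the problem, and Section III analyzes the stability of the delayed observer. The theorems are in Section IV, followed by an example and a conclusion. The Appendix proves the sampling lemma.

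**Notation.** $\mathrm{spec}(A)$ is the spectrum of $A$, and $\otimes$ is the Kronecker product. $\mathbb D$ and $\mathbb T$ are the open unit disc and the unit circle. Integrals over $\mathbb T$, and the measure $|E|$ of $E\subset\mathbb T$, use arc length normalized to total mass one. We write $x^{\pm}=\max(\pm x,0)$. Logarithms are natural unless a base is shown.

## II. Problem Formulation and Preliminaries

The leader is $x_0(t+1)=S_0x_0(t)$ with $S_0\in\mathbb R^{q\times q}$. It is node $0$ of a digraph whose other nodes $1,\dots,N$ are the followers. The weight $a_{ij}\ge0$ is positive when follower $i$ receives from node $j$, and $a_{ii}=0$. The matrix $H\in\mathbb R^{N\times N}$ has entries $H_{ii}=\sum_{j=0}^Na_{ij}$ and $H_{ij}=-a_{ij}$ for $i\ne j$. We call the graph *undirected* if $H$ is symmetric.

We study the compensator
$$\eta_i(t+1)=S_0\eta_i(t)+\sum_{l=1}^h\mu_l\sum_{j=0}^Na_{ij}\big(\eta_j(t-d_l)-\eta_i(t-d_l)\big),\qquad i=1,\dots,N.\tag{2}$$
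Here $\eta_0=x_0$, the gains $\mu_l$ are real, and the delays $d_l$ are distinct nonnegative integers. The case $h=1$, $d_1=0$ is the observer discarded in [1]. The stacked errors $\tilde\eta_i=\eta_i-x_0$ obey
$$\tilde\eta(t+1)=(I_N\otimes S_0)\tilde\eta(t)-\sum_{l=1}^h\mu_l(H\otimes I_q)\tilde\eta(t-d_l).\tag{3}$$

We identify a *design* with the nonzero real polynomial
$$g(\zeta)=\sum_{l=1}^h\mu_l\zeta^{d_l+1}.$$
Its taps are its nonzero terms, and its length is its degree. The following assumptions hold throughout.

**Assumption 2.1.** The graph is static and connected, in the sense that a directed path leads from node $0$ to each follower.

**Assumption 2.2.** $\mathrm{spec}(S_0)\subset\overline{\mathbb D}$.

Put $\Sigma=\mathrm{spec}(S_0)\cap\mathbb T$. Nontrivial Jordan blocks are allowed.

**Definition 2.1.**

- A design is an *observer* on a given graph if (3) is exponentially stable.
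- It is *scalable* if it is an observer on every undirected graph with $\mathrm{spec}(H)\subset(0,1]$.
- It has *time constant* $\tau\ge1$ if, on every such graph, all characteristic roots of (3) have modulus at most $\exp(-\lambda_{\min}(H)/\tau)$.

**Remark 2.1.** The bound $\lambda_{\max}(H)\le1$ is a normalization. One scaling of the weights achieves it for all undirected graphs with a given bound on the weighted degrees. The observer of [1] with gain $S_0$ has characteristic roots $(1-\lambda)\sigma$, where $\lambda\in\mathrm{spec}(H)$ and $\sigma\in\mathrm{spec}(S_0)$. It is thus scalable in the same sense, with time constant $1$.

**Remark 2.2.** By Assumption 2.1, all eigenvalues of $H$ have positive real parts [12]. At least one is real, by the Perron–Frobenius theorem applied to $sI-H$ for large $s$.

## III. Discrete Distributed Observer with Delays

Triangularize $H$ and $S_0$. The nonzero characteristic roots of (3) are then seen to be the reciprocals of the zeros of the polynomials
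$$1-\sigma\zeta+\lambda g(\zeta),\qquad \sigma\in\mathrm{spec}(S_0),\quad\lambda\in\mathrm{spec}(H).\tag{4}$$
Hence $g$ is an observer exactly when none of these polynomials vanishes on $\overline{\mathbb D}$. We begin with small gains.

**Lemma 3.1.** Let $g$ have length $D$, and let $a=\sum_l|\mu_l|$.

(i) If $\mathrm{Re}(\lambda g(\bar\sigma))>0$ for all $\lambda\in\mathrm{spec}(H)$ and $\sigma\in\Sigma$, then $\varepsilon g$ is an observer for all small $\varepsilon>0$.

(ii) If $\mathrm{Re}\,g(\bar\sigma)\ge\gamma>0$ for all $\sigma\in\Sigma$, then $\varepsilon g$ is scalable for all small $\varepsilon>0$. If also $\mathrm{spec}(S_0)\subset\mathbb T$, then some $\varepsilon$ gives the time constant $60a^2D/\gamma^2$.

(iii) If $g$ is scalable, then $\mathrm{Re}\,g(\bar\sigma)\ge0$ for all $\sigma\in\Sigma$. If it has time constant $\tau$, then $\mathrm{Re}\,g(\bar\sigma)\ge1/\tau$ for all $\sigma\in\Sigma$.

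*Proof.* If $|\sigma|<1$, then $1-\sigma\zeta+\varepsilon\lambda g(\zeta)$ has no zero in $\overline{\mathbb D}$ once $\varepsilon|\lambda|a<1-|\sigma|$.

Let $|\sigma|=1$. On the disc $|\zeta|\le1+1/D$ we have $|g|\le ea$ and $|g'|\le eaD$. A zero $\zeta$ in this disc satisfies $\sigma\zeta=1+\varepsilon\lambda g(\zeta)$. Therefore $|\zeta-\bar\sigma|\le\varepsilon|\lambda|ea$, and
$$|\zeta|\ge\mathrm{Re}(\sigma\zeta)\ge1+\varepsilon\,\mathrm{Re}(\lambda g(\bar\sigma))-e^2\varepsilon^2|\lambda|^2a^2D .$$
This proves (i).

In case (ii), for $0<\lambda\le1$ and $\varepsilon\le\gamma/(15a^2D)$, the right side is at least $1+\varepsilon\lambda\gamma/2$. Since $\gamma\le a$, zeros outside the disc obey this lower bound too. This gives scalability. Taking $\varepsilon=\gamma/(15a^2D)$ and using $\log(1+x)\ge x/2$ on $[0,1]$ gives the time constant.

For (iii), take one follower with $H=[\lambda]$ and let $\lambda\downarrow0$. By the implicit function theorem, (4) has a zero $\zeta(\lambda)=\bar\sigma\big(1+\lambda g(\bar\sigma)+O(\lambda^2)\big)$. Thus $\log|\zeta(\lambda)|=\lambda\,\mathrm{Re}\,g(\bar\sigma)+O(\lambda^2)$, and both claims follow. $\square$

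With one tap, large gains do not help.

**Lemma 3.2.** For $n\ge1$, some design $\mu\zeta^n$ is an observer if and only if the numbers $\mathrm{Re}(\lambda\bar\sigma^n)$, with $\lambda\in\mathrm{spec}(H)$ and $\sigma\in\Sigma$, are all positive or all negative.

*Proof.* Sufficiency follows from Lemma 3.1(i). For necessity, substitute $\xi=\sigma\zeta$ in (4). This gives $F(\xi)=1-\xi+b\xi^n$ with $b=\mu\lambda\bar\sigma^n$. Stability implies that $b=F(1)\ne0$ and that all zeros $\xi_k$ of $F$ have modulus greater than $1$. Hence
$$n-\mathrm{Re}\frac1b=\mathrm{Re}\frac{F'(1)}{F(1)}=\sum_k\mathrm{Re}\frac1{1-\xi_k}<\frac n2 .$$
So $\mathrm{Re}\,b>0$. $\square$

For several taps, $\mathrm{Re}\,g(e^{-\mathrm i\theta})=\sum_l\mu_l\cos((d_l+1)\theta)$. By Lemma 3.1(iii), a leader defeats all short scalable designs if each of the corresponding cosine polynomials is negative at one of its frequencies. The next lemma, proved in the Appendix, shows that few frequencies suffice.

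**Lemma 3.3.** There is an absolute constant $C_0$ with the following property. Let $h,D,m$ be positive integers with $m\ge C_0h\log(2h)\log(2D)$. Then there are angles $\theta_1,\dots,\theta_m$ such that every nonzero real polynomial $f(\theta)=\sum_{n=1}^Dc_n\cos n\theta$ with at most $h$ nonzero coefficients satisfies $\min_kf(\theta_k)<0$.

On a fixed graph, the small-gain argument of Lemma 3.1(iii) is not available. We use instead the following fact, which holds for gains of any size.

**Lemma 3.4.** If a design $g$ has at most $h$ taps, then the set
$$E(g)=\{\sigma\in\mathbb T:\ 1-\sigma\zeta+g(\zeta)=0\text{ for some }\zeta\in\overline{\mathbb D}\}$$
has measure at least $1/(64h)$.

*Proof.* Put $R(\zeta)=(1+g(\zeta))/\zeta$, so that $R(0)=\infty$ and $E=E(g)=R(\overline{\mathbb D})\cap\mathbb T$. Suppose that $\delta=|E|<1/(64h)$.

Let $r$ be the largest number in $(0,1]$ for which $M=\max_{|\zeta|=r}|g(\zeta)|\le1/2$. Put $v(\zeta)=\log|1+g(r\zeta)|$ on $\mathbb T$. This is the real part of a function that is analytic on $\overline{\mathbb D}$ and vanishes at $0$. For $|w|\le1/2$ we have $|w|/2\le|\log(1+w)|\le2|w|$. Therefore $\int v=0$, $|v|\le2M$, and
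$$\int v^2=\frac12\int|\log(1+g(r\zeta))|^2\ge\frac18\int|g(r\zeta)|^2\ge\frac{M^2}{8h}.$$
The last step is the Cauchy–Schwarz inequality for the at most $h$ coefficients. It follows that
$$\int v^+=\int v^-\ge\frac{M}{32h}.\tag{5}$$

*Case (i): $r<1$.* Here $M=1/2$. Since $\log^+|1+g|$ is subharmonic, (5) gives
$$I:=\int\log^+|R|\ge\int v^+\ge\frac1{64h}.$$
By Jensen's formula, $\log^+|w|=\int\log|w-\sigma|\,d\sigma$ for all $w$, and $\int\log|R(\zeta)-\sigma|\,d\zeta=0$ for $\sigma\in\mathbb T\setminus E$. Hence
$$I=\int_E\int_{\mathbb T}\log|R(\zeta)-\sigma|\,d\zeta\,d\sigma\le\delta\,(I+\log2).$$
Thus $I\le\delta\log2/(1-\delta)\le\delta$, a contradiction.

*Case (ii): $r=1$.* Here $v=\log|R|$ on $\mathbb T$. By (5) and $|v|\le2M$, the set $\{\zeta\in\mathbb T:|R(\zeta)|<1\}$ has measure at least $1/(64h)$.

We now argue as in Löwner's lemma. Let $O\supset E$ be open in $\mathbb T$. Outside the unit circle, let $\omega$ be the Poisson integral of the indicator of $O$, and let $\omega=1$ on $\mathbb D\cup O$. On the complement of $\mathbb T\setminus O$ in the Riemann sphere, $\omega$ is continuous, is harmonic off $O$, and attains its maximum $1$ on $O$. It is therefore superharmonic there. This domain contains $R(\overline{\mathbb D})$, so
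$$|O|=\omega(R(0))\ge\int\omega(R(\zeta))\,d\zeta\ge\frac1{64h}.$$
Taking the infimum over $O$ gives a contradiction. $\square$

## IV. Main Results

We first settle the case of one tap.

**Theorem 4.1.** Let $q\ge2$.

(i) Every leader of order $q$ has a scalable one-tap design with delay at most $2^{q-1}-1$.

(ii) There is an orthogonal $S_0$ of order $q$ for which, on every connected digraph, every one-tap observer has delay at least $2^{q-1}-1$.

*Proof.* (i) The case $\Sigma=\emptyset$ is immediate from Lemma 3.1. Otherwise, let $\Sigma$ consist of $a$ real points and $b$ conjugate pairs, so that $a+2b\le q$. Keep one point from each pair.

Label each pair $(s,n)$, where $s=\pm1$ and $0\le n\le2^{q-1}$, as follows. For real $\sigma$, record the sign of $s\sigma^n$. For nonreal $\sigma$, record the half-open quadrant containing $s\sigma^n$. There are $2^q+2$ pairs and at most $2^a4^b\le2^q$ labels, so two distinct pairs $(s,n)$ and $(s',n')$ share a label.

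Changing only $s$ changes the label, so we may assume $n>n'$. Then $\mathrm{Re}(ss'\bar\sigma^{\,n-n'})>0$ on $\Sigma$. Apply Lemma 3.1(ii) to $g=ss'\zeta^{n-n'}$.

(ii) For $q=2m+1$, choose the eigenvalues $1$ and $\exp(\pm2\pi\mathrm i/4^k)$, $1\le k\le m$. By Lemma 3.2 and Remark 2.2, a one-tap observer of length $n$ requires $\mathrm{Re}\,\sigma^n>0$ for all of them. If $n<4^m$, write $n=4^{k-1}n'$ with $k\le m$ and $4\nmid n'$. The $k$th pair gives $\sigma^n=(\pm\mathrm i)^{n'}$, whose real part is not positive. Hence $n\ge4^m=2^{q-1}$.

For $q=2m+2$, choose $\pm1$ and $\exp(\pm\pi\mathrm i/4^k)$, $1\le k\le m$. The eigenvalues $\pm1$ force $n$ to be even. The same argument applied to $n/2$ gives $n\ge2\cdot4^m=2^{q-1}$. $\square$

More taps shorten the delay line, even when all gains have the same magnitude.

**Theorem 4.2.** Let $1\le h\le q$ and $k=\lceil h/2\rceil$.

(i) On a connected digraph, put $\chi=\min_{\lambda\in\mathrm{spec}(H)}\mathrm{Re}\,\lambda/|\lambda|$. Every leader of order $q$ has an observer on this graph with at most $h$ taps, gains of equal magnitude, and length at most $k\lceil3k/\chi\rceil^{q/k}$.

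(ii) Every leader of order $q$ has a scalable design with at most $h$ taps and length at most $(3h)^{3q/h}$. If $\mathrm{spec}(S_0)\subset\mathbb T$, it can be chosen with time constant $2\cdot10^4\,h^2(3h)^{3q/h}$.

*Proof.* We may assume $\Sigma\ne\emptyset$. Put $L=\lceil3k/\chi\rceil$ and $M=\lfloor kL^{q/k}\rfloor+1$. To each $k$-element set $A\subset\{0,\dots,M-1\}$, attach the sums $\sum_{n\in A}\bar\sigma^n$, $\sigma\in\Sigma$. By conjugate symmetry, they are described by at most $q$ real and imaginary parts, each in $[-k,k]$.

Divide this interval into $L$ equal parts. Since $\binom Mk\ge(M/k)^k>L^q$, two distinct sets $A,A'$ fall into the same part in every coordinate. Thus
$$\Big|\sum_{n\in A}\bar\sigma^n-\sum_{n\in A'}\bar\sigma^n\Big|\le\frac{2\sqrt2\,k}{L}\le\frac{2\sqrt2}{3}\chi,\qquad\sigma\in\Sigma .$$

Cancel the common terms of $\sum_A\zeta^n-\sum_{A'}\zeta^n$, and divide by the remaining term of lowest degree. The result is $1-g(\zeta)$, where $g$ is a design with coefficients $\pm1$, at most $2k-1\le h$ taps, and length at most $M-1$. On $\Sigma$ we have $|1-g(\bar\sigma)|\le2\sqrt2\chi/3<\chi$. Hence
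$$\mathrm{Re}(\lambda g(\bar\sigma))>\mathrm{Re}\,\lambda-\chi|\lambda|\ge0,$$
and Lemma 3.1(i) gives (i).

For (ii), use the same construction with $\chi=1$. Then $\mathrm{Re}\,g(\bar\sigma)\ge1-2\sqrt2/3>1/18$, and the length is at most $k(3k)^{q/k}\le(3h)^{3q/h}$. Apply Lemma 3.1(ii) with $a\le h$ and $\gamma=1/18$. $\square$

**Remark 4.1.** In the proof of the main theorem of [1], the observer enters only through $\tilde\eta$, which drives an exponentially stable delay system formed by the other closed-loop errors. Under the assumptions made there on the followers, the observers above can therefore be substituted into that control law to achieve cooperative output regulation.

The next theorem shows that the exponent $q/h$ is correct up to logarithmic factors. For its second part we use a result of Akhtari and Vaaler [13]: if a polynomial $F$ has $s+1$ nonzero terms, then each coefficient has modulus at most $2^s\exp\int_{\mathbb T}\log|F|$.

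**Theorem 4.3.** There is an absolute constant $c>0$ such that, for all $q\ge2$ and $h\ge1$, some orthogonal $S_0$ of order $q$ has the following properties, where $D_*=\exp\big(cq/(h\log2h)\big)$.

(i) Every scalable design with at most $h$ taps has length at least $D_*$.

(ii) If a design with at most $h$ taps, of any length, has time constant $\tau$, then $\tau\ge\sqrt{D_*/(5h)}$.

*Proof.* (i) Put $m=\lfloor q/2\rfloor\ge q/3$, $x=m/(C_0h\log2h)$ and $c=1/(6C_0)$. Then $D_*\le e^{x/2}$.

If $e^x<4$, take any orthogonal $S_0$ having both eigenvalues $\pm1$. By Lemma 3.2, the length is at least $2>D_*$.

If $e^x\ge4$, apply Lemma 3.3 with $D=\lfloor e^x/2\rfloor$. Let $S_0$ be the direct sum of the plane rotations through $\theta_1,\dots,\theta_m$, with an extra entry $1$ if $q$ is odd. Every design with at most $h$ taps and length at most $D$ has $\mathrm{Re}\,g(\bar\sigma)<0$ for some $\sigma\in\Sigma$. By Lemma 3.1(iii) it is not scalable. So the length is at least $D+1>e^x/2\ge D_*$.

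(ii) By Lemma 3.1(iii), $\mathrm{Re}\,g(\bar\sigma)\ge1/\tau$ on $\Sigma$. Fix $\sigma\in\Sigma$ and take $H=[1]$. Then $F(\zeta)=1-\sigma\zeta+g(\zeta)$ has no zero in $|\zeta|<e^{1/\tau}$, so Jensen's formula gives $\int\log|F(e^{1/\tau}\zeta)|\,d\zeta=0$. Since $F$ has at most $h+2$ terms, the quoted result yields
$$|\mu_l|\le2^{h+1}e^{-(d_l+1)/\tau}\qquad\text{whenever }d_l\ge1 .$$

Put $n_0=\tau\log(2^{h+2}h\tau)$, so that $2<n_0\le5h\tau^2$. The gains of the taps with $d_l+1>n_0$ have total magnitude at most $1/(2\tau)$. Deleting these taps leaves a design $g_0$ with $\mathrm{Re}\,g_0(\bar\sigma)\ge1/(2\tau)$ on $\Sigma$. By Lemma 3.1(ii), a multiple of $g_0$ is scalable. Part (i) now gives $D_*\le n_0\le5h\tau^2$. $\square$

Let $D_h(q)$ be the least $D$ such that every leader of order $q$ satisfying Assumption 2.2 has a scalable design with at most $h$ taps and length at most $D$. Theorems 4.1–4.3 give the following.

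**Corollary 4.1.** For $q\ge2$ we have $D_1(q)=2^{q-1}$, and (1) holds for $1\le h\le q$. In particular, scalable designs of length polynomial in $q$ require $\Omega(q/\log^2q)$ taps in the worst case.

For comparison, $q$ taps and length $q$ always suffice, because $g(\zeta)=1-\prod_{\sigma\in\Sigma}(1-\sigma\zeta)$ equals $1$ at each $\bar\sigma$ with $\sigma\in\Sigma$.

Finally, the exponential growth is not caused by the requirement of scalability.

**Theorem 4.4.** For all $q\ge2$ and $h\ge1$, there is an orthogonal $S_0$ of order $q$ such that, on every connected digraph, every observer with at most $h$ taps has length at least
$$(87q)^{-1/3}\,2^{(q-1)/(768h^2)} .$$

*Proof.* Let $D$ be the largest integer strictly below this number. We may assume $D\ge1$. With $m=\lfloor q/2\rfloor$ and $\delta=1/(64h)$, we have $174mD^3<2^{m/(128h^2)}$. Hence
$$2\,(87mD^3)^h<2^{\delta m/2},\qquad\text{and in particular }\delta m>8.\tag{6}$$

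Let $\mathcal E$ be the family of sets $E(g)$, where $g$ has at most $h$ taps and length at most $D$. We count the subsets that $\mathcal E$ cuts out of $2m$ given points of $\mathbb T$.

There are at most $D^h$ choices of exponents. Fix one. By the Schur–Cohn criterion, $\sigma\notin E(g)$ exactly when a certain $D\times D$ Hermitian matrix is positive definite, and the entries of this matrix have degree at most two in the gains. So the subset is determined by the signs of $2mD$ leading principal minors. These are real polynomials of degree at most $2D$ in $h$ variables.

By Warren's bound in the form given in [14], $s$ real polynomials of degree at most $d$ in $h$ variables take at most $(8eds)^h$ sign patterns in $\{-,0,+\}^s$. The number of subsets is therefore at most $\Pi=(87mD^3)^h$.

Each member of $\mathcal E$ has measure at least $\delta$, by Lemma 3.4. The $\varepsilon$-net inequality [15] states that, if $\delta m\ge8$, then $m$ independent uniform points all miss some member with probability at most $2\Pi\,2^{-\delta m/2}$. By (6) this is less than $1$. Hence some set $\{\sigma_1,\dots,\sigma_m\}\subset\mathbb T$ meets every member of $\mathcal E$.

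Let $S_0$ be an orthogonal matrix of order $q$ having these points among its eigenvalues. On any connected digraph, $H$ has a real eigenvalue $\lambda>0$ by Remark 2.2. If $g$ has at most $h$ taps and length at most $D$, then some $\sigma_k$ lies in $E(\lambda g)$. The corresponding polynomial (4) vanishes somewhere on $\overline{\mathbb D}$, so $g$ is not an observer. $\square$

## V. An Example

Let $q=2m+2$, and let $S_0$ have the eigenvalues $\pm1$ and $\exp(\pm\pi\mathrm i/2^k)$, $1\le k\le m$.

For $m=0$ this is the leader $\mathrm{diag}(1,-1)$ of [1], for which no undelayed scalar gain works. On the four-follower network used there, all eigenvalues of $H$ equal $1$. The delay $1$ and the gain $1/4$ turn (4) into $(1\mp\zeta/2)^2$, so the characteristic roots are $\pm1/2$.

For general $m$, a small positive multiple of $\zeta^{2^{m+1}}$ is scalable by Lemma 3.1(ii). A second tap gives no saving in length. Indeed, let $g=a\zeta^n+b\zeta^{n'}$ be scalable, with $a\ge b$. For $\sigma\in\Sigma$, the value $g(\bar\sigma)$ is nonzero by (4) and has nonnegative real part by Lemma 3.1(iii). Taking $\sigma=1$ gives $a+b>0$, so $a\ge|b|$. If $n<2^{m+1}$, some eigenvalue has $\bar\sigma^n=-1$. Then $|g(\bar\sigma)+a|\le a$, which is impossible for a nonzero number with nonnegative real part. The least scalable length with two taps is therefore exactly $2^{q/2}$.

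A third tap reduces the length to at most $4$ for every $m$. For $g=6\zeta+3\zeta^2+4\zeta^4$, we have
$$\mathrm{Re}\,g(e^{-\mathrm i\theta})=6\cos\theta+3\cos2\theta+4\cos4\theta .$$
This equals $1$, $1$ and $3\sqrt2-4>0$ at $\theta=\pi$, $\pi/2$ and $\pi/4$, and it is positive on $[0,\pi/8]$. Thus a leader that is hard for two taps can be easy for three.

## VI. Conclusion

For leaders with no eigenvalue outside the unit circle, delays can always replace the matrix gain of the discrete distributed observer on a static connected graph. We have found the exact worst-case cost for one tap on undirected graphs. For scalable designs with $h$ taps, we have determined the logarithm of the worst-case length within a factor $O(\log^22h)$. Two gaps remain open: this factor, and the difference between $q/h^2$ and $q/h$ for gains tuned to one graph. The leaders in Theorems 4.3 and 4.4 are obtained by random choice and are not explicit.

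## Appendix: Proof of Lemma 3.3

The proof uses Maurey's empirical method and the double-sampling argument of Vapnik and Chervonenkis (see [15]). Related entropy arguments, with higher powers of the logarithm, give two-sided norm estimates for sampled sparse polynomials [16]–[18]. Here only a sign has to be detected. This lets us choose one scale for each polynomial, and only one factor $\log 2h$ is lost. For random samples of the Walsh system, a factor of this kind is known to be unavoidable [19].

Let $P$ be the uniform probability measure on $[0,2\pi]$, and write $Pf=\int f\,dP$. Let $\mathcal F$ be the set of polynomials in the lemma, and put $\Phi(x)=\log(1+x^2)$. If $u=\sum_{n\ge1}c_n\cos n\theta$ has at most $s$ terms, then
$$\|u\|_\infty^2\le\Big(\sum|c_n|\Big)^2\le2s\,Pu^2.\tag{7}$$
By concavity of the logarithm, $\Phi(x)\ge x^2\Phi(M)/M^2$ for $|x|\le M$. With (7), this gives
$$\Phi(\|f\|_\infty)\le2h\,P\Phi(f),\qquad f\in\mathcal F.\tag{8}$$

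### A. A covering estimate

**Lemma A.1.** Let $K\ge1$, let $p\ge2$ be an integer with $2^p\ge h$, and let $Q\ge P/2$ be a probability measure. Then
$$\mathcal F_K=\{f\in\mathcal F:\ P\Phi(f)\le K/h\}$$
can be partitioned into at most $(2D)^{C_1pK}$ sets of $L^p(Q)$-diameter at most $1/4$. The constant $C_1$ is absolute.

*Proof.* By (8), $\|f\|_\infty\le e^K$ on $\mathcal F_K$. So $\mathcal F_K$ has diameter at most $2^J$, where $J=\lceil2K\rceil+1$. For $-1\le j\le J$, put
$$b_j(f)=1+\big\lfloor h\,P\min(4^{-j}f^2,1)\big\rfloor .$$
The sum $\sum_{j\ge-1}\min(4^{-j}x^2,1)$ is at most an absolute constant times $\Phi(x)$. Hence $\sum_jb_j(f)\le C_2K$ with $C_2$ absolute. A sequence of positive integers is determined by the set of its partial sums, so at most $2^{C_2K}$ sequences $(b_j)$ occur. We first partition $\mathcal F_K$ according to this sequence.

Now let $\mathcal C$ be a set of functions that share one sequence, with diameter at most $t=2^j$. Fix $f_0\in\mathcal C$. For $f\in\mathcal C$, put $u=f-f_0$. Then
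$$P\min(u^2,t^2)\le2P\min(f^2,t^2)+2P\min(f_0^2,t^2)\le4t^2b_j/h$$
and $P|u|^p\le2Q|u|^p\le2t^p$. Since $u^2\le4\min(u^2,t^2)+(2t)^{2-p}|u|^p$, we obtain
$$Pu^2\le16t^2b_j/h+8t^22^{-p}\le24t^2b_j/h .$$

As $u$ has at most $2h$ terms, (7) shows that its coefficients have total magnitude at most $B=10t\sqrt{b_j}$. Thus $u$ is the mean of a random function $Z$ taking values in $\{\pm B\cos n\theta:1\le n\le D\}$. For independent copies $Z_1,\dots,Z_k$, symmetrization and Khintchine's inequality give
$$\mathbb E\,\Big\|u-\frac1k\sum_{i=1}^kZ_i\Big\|_{L^p(Q)}^p\le\big(2B\sqrt{p/k}\big)^p .$$

With $k=6400\,p\,b_j$, each $u$ is therefore within $t/4$ of one of at most $(2D)^k$ fixed averages. So $\mathcal C$ splits into at most $(2D)^{6400pb_j}$ sets of diameter at most $t/2$. Applying this for $j=J,J-1,\dots,-1$ produces at most $2^{C_2K}(2D)^{6400pC_2K}$ sets of diameter at most $1/4$. $\square$

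### B. Choice of scale

Let $f\in\mathcal F$. Since $Pf=0$ and $\int_0^\infty\Phi(x/t)\,dt=\pi|x|$, we have
$$\int_0^\infty P(f<-t)\,dt=\tfrac12P|f|,\qquad\int_0^\infty P\Phi(f/t)\,dt=\pi P|f| .$$
As $2\pi<7$, some $t>0$ satisfies $0<P\Phi(f/t)\le7P(f<-t)$. Replace $f$ by $f/t$, which changes no signs. Then $\|f\|_\infty>1$, and (8) gives
$$P(f<-1)\ge\frac{\log2}{14h}>\frac1{21h}.$$

Let $\delta$ be the integer power of $2$ with $\delta\le P(f<-1)<2\delta$. We have shown that every $f\in\mathcal F$ has a positive multiple in one of the classes
$$\mathcal G_\delta=\{f\in\mathcal F:\ P(f<-1)\ge\delta,\ \ P\Phi(f)\le14\delta\},\qquad\delta=2^{-j}\in\Big(\frac1{42h},1\Big].$$
Moreover, $\mathcal G_\delta\subset\mathcal F_K$ for $K=42h\delta\ge1$.

### C. Sampling

Let $X_1,\dots,X_m,Y_1,\dots,Y_m$ be independent with law $P$. Define two events.

- $A_\delta$: some $f\in\mathcal G_\delta$ is nonnegative at every $X_i$.
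- $A'_\delta$: some $f\in\mathcal G_\delta$ is nonnegative at every $X_i$ and less than $-1$ at $m\delta/2$ or more of the $Y_i$.

Both are projections of Borel sets, hence Lebesgue measurable. For large $C_0$ we have $m\delta\ge8$. Chebyshev's inequality, applied conditionally on the $X_i$, then gives $\Pr(A_\delta)\le2\Pr(A'_\delta)$.

Condition on the unordered pairs $\{X_i,Y_i\}$. The orders within the pairs remain independent and uniform, while the measure
$$Q=\tfrac12P+\tfrac12\,(\text{empirical measure of the }2m\text{ points})$$
is fixed. Apply Lemma A.1 with this $Q$, with $K=42h\delta$ and with $p=\lceil\log_2(1344h)\rceil$, so that $2^{-p}\le\delta/32$. Choose a representative of each cell.

Suppose that $f$ witnesses $A'_\delta$, and let $f_0$ represent its cell. By Markov's inequality, $|f-f_0|\ge1/2$ at no more than $4m2^{-p}\le m\delta/8$ sample points. So the set $W=\{f_0\le-1/2\}$ contains at most $m\delta/8$ of the $X_i$ and at least $3m\delta/8$ of the $Y_i$.

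We bound the probability of this for a fixed $W$. Let $s$ be the number of pairs with exactly one member in $W$. Let $x$ count those in which that member is $X_i$. The two conditions imply $s-2x\ge m\delta/4$ and $x\le m\delta/8$. Hence $s\ge m\delta/4$ and $x\le s/4$. Since $s$ is fixed and $x$ is binomial with parameters $s$ and $1/2$, Hoeffding's inequality bounds the probability by $e^{-m\delta/32}$.

A union bound over the representatives gives
$$\Pr(A_\delta)\le2\,(2D)^{42C_1ph\delta}\,e^{-m\delta/32}\le2e^{-m\delta/64}.$$
The last step holds for large $C_0$, because $p=O(\log2h)$ and $m\ge C_0h\log(2h)\log(2D)$. Summing over $\delta$, and enlarging $C_0$ if needed,
$$\sum_\delta\Pr(A_\delta)\le2\sum_{i\ge0}\exp\Big(-\frac{2^im}{2688\,h}\Big)<1 .$$
So for some sample no event $A_\delta$ occurs. By part B, the angles $\theta_k=X_k$ of this sample have the required property. $\square$
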